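# Momentum Accelerates Two-Layer Networks Down to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heavy Ball method (HB) and Nesterov's accelerated gradient method (NAG) are known to accelerate the training of very wide networks, but existing guarantees need at least $n^4$ neurons for $n$ samples. We show that, for Gaussian inputs in dimension $d$ with $d\le n\le d^2/\mathrm{polylog}\,d$, about $n/d$ neurons are enough. A two-layer GELU, SiLU or softplus network with $n\,\mathrm{polylog}\,n$ parameters, started from the standard initialization, reduces its squared loss by a factor $\epsilon$ in $O(\sqrt{n/d}\,\log(1/\epsilon))$ steps of HB or NAG. The parameter count is optimal up to logarithms, and the rate is the accelerated rate of convex optimization. The labels may contain a linear signal, a nonlinear signal and arbitrary bounded noise independent of the inputs. The required width grows only when the nonlinear signal is concentrated on few directions. The proof compares the true run with auxiliary runs in which a sample, or a two-dimensional subspace of the input space, has been deleted.

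## 1 Introduction

The neural tangent kernel (NTK) [1] reduces the training of a wide network to a convex quadratic problem. Du et al. [2] used it to prove global convergence of gradient descent (GD) at width of order $n^6$. Bu, Xu and Chen [3] studied the differential equations of HB and NAG at comparable widths, and proposed that convex optimization theory should predict how momentum behaves on networks. Accelerated rates for the discrete algorithms followed in [4, 5, 6], at widths of order at least $n^4$.

A two-layer network of width $m$ has $md$ parameters, so counting suggests that $m\approx n/d$ should suffice. Even for GD, the known guarantees at the standard scale are far from this. Oymak and Soltanolkotabi [7] need $md\gtrsim n^2$; see [8] for a survey. The NTK at initialization is well conditioned once the number of parameters exceeds $n\,\mathrm{polylog}\,n$ [9, 10]. However, proofs of convergence at that size cancel the initial output and multiply the output layer by a large factor [10, 11], which forces lazy training [12]. Daniely [13] fits most random labels at nearly optimal size, also with a large output scale.

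This leaves two questions.

- Do momentum methods find a global minimum from the standard initialization when the network is barely large enough to interpolate?
- Do they keep their convex rate at that size?

We answer both positively for smooth analogues of ReLU and Gaussian inputs. Our contribution has two parts. Theorem 1 gives the accelerated rate at width $(n/d)\,\mathrm{polylog}\,d$; we know of no earlier acceleration guarantee at any width below $n$. Corollary 4.1 shows that the trained network also predicts like its linearization on new inputs.

Leave-one-sample-out sequences for nonconvex gradient methods come from Ma, Wang, Chi and Chen [14]. Deleting a predictor is a device of El Karoui [15] for convex regression. Here we delete every plane in an exponentially large net, which turns independence into operator-norm bounds along the trajectory. We combine this with a stability estimate for momentum that loses no power of the condition number.

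## 2 Preliminaries

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_d/d)$, forming the rows of $X$. The network is
$$f(W,x)=F(Wx),\qquad F(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(z_r).$$
As in [2, 3], the signs $a_r\in\{\pm1\}$ are fixed and $W_0\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. We assume
$$\sigma(z)=z/2+\psi(z),$$
where $\psi$ is even and nonconstant, and $\psi',\psi'',\psi'''$ are bounded. GELU, SiLU and softplus have this form.

The labels are
$$y_i=v_*^\top x_i+g(x_i)+\zeta_i,\qquad |v_*|\le\sqrt d,\quad |g|\le1,\quad|\zeta_i|\le1.$$
Here $v_*$, $g$ and $\zeta$ are arbitrary, but are chosen independently of $(X,W_0)$. For an orthogonal projection $P$, put $P^\perp=I-P$ and $g_P(x)=\mathbb E[g(x)\mid P^\perp x]$. The *influence* of $g$ is
$$\iota=\sup_{\operatorname{rank}P\le2}\mathbb E\,(g(x)-g_P(x))^2\in[0,1].$$
Memorization and noisy linear regression have $\iota=0$. By the Gaussian Poincaré inequality, $g(x)=\tanh(\sqrt d\,x^\top Qx)$ has $\iota\le 8/d$ for any symmetric $Q$ of operator norm at most 1.

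For $S\subseteq[n]$, let $\Pi_S$ be the orthogonal projection onto vectors that are supported on $S$ and sum to zero. Put $\Pi=\Pi_{[n]}$. We use the squared loss with a fitted intercept:
$$L(W)=\min_{b\in\mathbb R}\frac12\sum_i(f(W,x_i)+b-y_i)^2=\frac12|\Delta|^2,\qquad \Delta=\Pi(f(W)-y).$$
Its gradient is $J(W)^\top\Delta$, where $(J(W)U)_j=\nabla F(Wx_j)^\top Ux_j$. Note that $J(0)=XB$, where $BU=U^\top a/(2\sqrt m)$.

With step size $h^2$, momentum $\beta$, $M_{-1}=0$ and $G_k=\nabla L(W_k)$, both methods read
$$M_k=\beta M_{k-1}+hG_k,\qquad W_{k+1}=W_k-h(\beta^\nu M_k+\nu hG_k).\tag{2.1}$$
The case $\nu=0$ is HB, and $\nu=1$ is NAG with constant momentum.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Set
$$\kappa=n/d,\qquad A^2=1+m/d+\iota\kappa,\qquad \varepsilon=A\sqrt{\kappa/m},\qquad \tau=\varepsilon^{1/2},\qquad\theta=\varepsilon^{1/3}.$$
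Constants $C$ depend only on $\sigma$, the dimension $d$ is large, and $u\lesssim v$ means $u\le(\log d)^Cv$. Let $\Lambda$ be a power of $\log d$ much larger than all these hidden factors, none of which depends on $\Lambda$. The hypotheses of Theorem 1 will ensure $\varepsilon\le\Lambda^{-100}$. We often use
$$A\le A\sqrt\kappa=\varepsilon\sqrt m,\qquad \kappa\le d,\qquad \Lambda^{10}\tau\le\theta\le\Lambda^{-30}.$$

The *curvature* of a vector $c\in\mathbb R^n$ is
$$[c]=\sup_{|w|\le d^2}\Big\|\sum_jc_j\psi''(w^\top x_j)x_jx_j^\top\Big\|.$$
Integrating along a segment, one neuron at a time, gives
$$|(J(W)-J(W'))^\top c|\le[c]\,|W-W'|/\sqrt m\qquad\text{if }\|W\|,\|W'\|\le d^2.\tag{2.2}$$

The next fact collects standard consequences of Gaussian concentration and net arguments [16].

**Fact 2.1.** *If $d\le n\le d^2$ and $m\le n$, the following hold with probability at least $1-d^{-2}$.*

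1. *$|x_j|\le2$, $|X^\top\mathbf 1|\le2\sqrt n$ and $\|X\|\le C\sqrt\kappa$. Every set $Z$ of at most $2d$ rows has $\|X_Z\|^2\le C\log d$. If $\kappa\ge\log^3d$, the least singular value of $X$ is at least $\sqrt\kappa/2$.*
2. *$\|W_0\|\le CA\sqrt d$, $|W_0|\le2\sqrt{md}$ and $\|\psi'(XW_0^\top)\|\lesssim A\sqrt n$. For every $j$, $|y_j|+|f(W_0,x_j)-\mathbb E_xf(W_0,x)|\lesssim A$.*
3. *$|\sum_j\nabla_Wf(W,x_j)-n\mathbb E_x\nabla_Wf(W,x)|\lesssim\sqrt n$ whenever $\|W\|\le d^2$.*

Item 3 needs only a net for a single neuron, since $\sigma'(w^\top x)u^\top x$ is sub-Gaussian with constant $C/\sqrt d$ for unit $u$. Also $|\mathbb E_x\nabla_Wf|\le C/\sqrt d$. Item 1 gives $\|J(W)\|\le C\sqrt\kappa$ for every $W$, and
$$\big\|U\mapsto(v_j^\top Ux_j)_{j\in Z}\big\|\lesssim\max_j|v_j|\qquad\text{if }|Z|\le2d.\tag{2.3}$$

## 3 Heavy Ball and Nesterov Acceleration

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $\sigma$, such that the following holds for large $d$. Suppose*
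$$d\le n\le \frac{d^2}{(\log d)^{C_0}},\qquad \frac nd\Big(1+\iota\,\frac nd\Big)(\log d)^{C_0}\le m\le n.$$
*Run HB or NAG with $h=c_0\sqrt{d/n}$ and $\beta=1-c_0h$. With probability at least $1-1/d$,*
$$L(W_k)\le4\exp\Big(-\tfrac12c_0^2\,k\sqrt{d/n}\Big)L(W_0)\qquad\text{for all }k\ge0.$$

When $\iota=O(d/n)$, which covers all the examples above, $n\,\mathrm{polylog}\,n$ parameters suffice. This is optimal up to logarithms: if $md+1<n$, the label vectors that the network can fit form a null set. When $n$ is proportional to $d$, polylogarithmic width suffices for every $g$.

By Lemma 3.3, the centered NTK has condition number $O(n/d)$, and this order is attained once $n/d$ exceeds a power of $\log d$. So the theorem gives the square-root dependence on the condition number that convex theory predicts.

The usual proof bounds the change of the Jacobian on a whole Frobenius ball. That is impossible here, because training moves the weights by about $\sqrt n$, while a move of order $\sqrt m$ can change one sample's gradient completely. We show instead that the actual trajectory has three properties. No sample's preactivations move far, no input direction is amplified, and the error has small curvature.

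### 3.1 Proof of Theorem 1

We begin with the linear dynamics. Let $s_0>0$ be the constant of Lemma 3.3(a). Choose $c_0\le s_0/2$ so small that $h\|J(W)\|\le1/4$ under Fact 2.1. Call a linear map $K$ *regular* if its nonzero singular values lie in $[s_0,1/(4h)]$.

**Lemma 3.1.** *For regular $K$, define*
$$\mathcal T_K(x,p)=\big(x-hK(\beta^\nu p'+\nu hK^\top x),\ p'\big),\qquad p'=\beta p+hK^\top x.$$
*Then $\|\mathcal T_K^k\|\le2$. On the invariant subspace $x\in\operatorname{range}K$, the norm is at most $2\beta^{k/2}$.*

*Proof.* Use the singular value decomposition. On the two kernels, $x$ is constant and $p$ is multiplied by $\beta$. A singular value $s>0$ gives, with $t=hs\in[2(1-\beta),1/4]$, the block
$$\mathcal T=\begin{pmatrix}1-(1+\nu\beta)t^2&-\beta^{1+\nu}t\\ t&\beta\end{pmatrix},\qquad\det \mathcal T=\beta(1-\nu t^2)\le\beta.$$
For $v=(x,p)$, each step multiplies the quadratic form
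$$t^{-1}\det(v,\mathcal Tv)=x^2+\Big((1+\nu\beta)t-\frac{1-\beta}t\Big)xp+\beta^{1+\nu}p^2$$
by $\det\mathcal T$. The middle coefficient lies in $[-1/2,1/2]$ and $\beta\ge7/8$. So the form lies between $|v|^2/2$ and $5|v|^2/4$. ∎

Put $T=\lceil h^{-1}\log^2d\rceil$. The next lemma applies Lemma 3.1 once to errors and once to differences of weights.

**Lemma 3.2.** *Let $J$ be regular.*

*(a) Suppose $(W_s,G_s)$ obeys (2.1) and $e_0,\dots,e_k\in\operatorname{range}J$. Assume $|G_s-J^\top e_s|\le\theta|e_s|$ for $s\le k$, and*
$$|e_{s+1}-e_s-J(W_{s+1}-W_s)|\le\theta|W_{s+1}-W_s|\qquad\text{for }s<k.$$
*Then for $s\le k$, with $\rho=1-c_0h/3$, we have $|e_s|\le2\rho^s|e_0|$ and $|W_{s+1}-W_s|\le Ch\rho^s|e_0|$.*

*(b) Let $k\le T$. Suppose $(\delta_s,\Gamma_s)$ obeys (2.1) in place of $(W_s,G_s)$, and for $s<k$,*
$$\Gamma_s=(J^\top+E_s)(J\delta_s+u_s)+\xi_s,$$
*where $\|E_s\|\lesssim\theta$, $\|E_s-E_{s-1}\|\lesssim h\theta$ and $|u_s|+|\xi_s|\lesssim\theta|\delta_s|+\varphi$. Then $|\delta_k|\lesssim|\delta_0|+\varphi$.*

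*Proof.* (a) The state $v_s=(e_s,M_{s-1})$ satisfies $|v_{s+1}-\mathcal T_Jv_s|\le Ch\theta|v_s|$. Variation of constants and Lemma 3.1 give $|v_s|\le2(\sqrt\beta+Ch\theta)^s|e_0|\le 2\rho^s|e_0|$. Finally, $|W_{s+1}-W_s|\le Ch|v_s|$.

(b) Let $M_s$ be the momentum. Define $q_{-1}=0$,
$$q_s=\beta q_{s-1}+h(J\delta_s+u_s),\qquad r_s=M_s-(J^\top+E_s)q_s.$$
Then
$$r_s=\beta r_{s-1}-\beta(E_s-E_{s-1})q_{s-1}+h\xi_s.$$
Put $Y=\max_{s\le k}|(\delta_s,q_{s-1})|$. Since $1-\beta=c_0h$, we get $|r_s|\lesssim\theta Y+\varphi$ for $s<k$. As $h\|J\|\le1/4$, the pair $(\delta_s,q_{s-1})$ follows $\mathcal T_{J^\top}$ with error $\lesssim h(\theta Y+\varphi)$ per step. Since $hT\lesssim1$, Lemma 3.1 gives $Y\lesssim|\delta_0|+\theta Y+\varphi$. Absorb the term $\theta Y$. ∎

**A clipped model.** Define the convex set
$$\mathcal W=\{W:\ \|W\|\le\Lambda A\sqrt d,\ \ |W-W_0|\le\Lambda A\sqrt n\}.$$
Call $W\in\mathcal W$ *tame* if $|(W-W_0)x_j|\le\tau\sqrt m/4$ for every $j$.

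Let $P$ be an orthogonal projection of rank at most 2, possibly zero, and let
$$S(P)=\{j:|Px_j|\le\Lambda^3/\sqrt d\}.$$
Any set $Z$ of at most $d$ indices outside $S(P)$ has $|Z|\Lambda^6/d\le2\|X_Z\|^2$. Hence $|S(P)^c|\lesssim d/\Lambda^6$.

Put $z_j=W_0P^\perp x_j$. Let $\pi_j$ be the projection of $Wx_j-z_j$ onto the ball of radius $\tau\sqrt m$, and define
$$\hat f_j(W)=F(z_j+\pi_j)+\nabla F(z_j)^\top(Wx_j-z_j-\pi_j),\qquad(\hat J(W)U)_j=\nabla F(z_j+\pi_j)^\top Ux_j.$$
Row $j$ is *clipped* at $W$ if $|Wx_j-z_j|>\tau\sqrt m$. Unclipped rows agree with the true network.

For $j\in S(P)$ we have $|z_j-W_0x_j|\le CA\Lambda^3\le\tau\sqrt m/4$. So no row of $S(P)$ is clipped at a tame point $W'$, and a row of $S(P)$ clipped at $W\in\mathcal W$ has $|(W-W')x_j|\ge\tau\sqrt m/2$. Applying Fact 2.1(1) to at most $d$ such rows gives
$$\#\{j\in S(P)\text{ clipped at }W\}\lesssim\frac{|W-W'|^2}{\tau^2m}\le4\Lambda^2\varepsilon d.\tag{3.1}$$
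In particular, fewer than $d$ rows are clipped.

The following lemma is proved in the Appendix.

**Lemma 3.3.** *With probability at least $1-3d^{-2}$, Fact 2.1 and the following statements hold for every $P$, with $S=S(P)$ and $J=\Pi_SJ(W_0)$.*

*(a) Both $J$ and $U\mapsto J(UP^\perp)$ map onto $\operatorname{range}\Pi_S$. Their nonzero singular values are at least a constant $s_0=s_0(\sigma)>0$.*

*(b) $\|J-\Pi_SXB\|\lesssim1$, and $\|\psi'(XW^\top)\|\lesssim\Lambda A\sqrt n$ for $W\in\mathcal W$.*

*(c) For $W,W'\in\mathcal W$,*
$$\|\Pi_S\hat J(W)-J\|\le\theta,\qquad|\Pi_S(\hat f(W)-\hat f(W'))-J(W-W')|\le\theta|W-W'|.$$

*(d) For every unit $v$, we can write $\Pi_SXv=c+c^\circ$ with $c,c^\circ\in\operatorname{range}\Pi_S$ and*
$$|c|_\infty\lesssim d^{-1/2},\qquad[c]\lesssim\sqrt n/d,\qquad|c^\circ|\lesssim1.$$

We also record the cost of passing from $[n]$ to $S=S(P)$. The vector $e-\Pi_Se$ equals $e$ outside $S$. On $S$ it is a constant of size at most $2(|\mathbf 1^\top e|+|S^c||e|_\infty)/n$. Since $[\mathbf 1_S]\le C\kappa$, Fact 2.1(1) gives
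$$[e-\Pi_Se]\lesssim|e|_\infty+|\mathbf 1^\top e|/d.\tag{3.2}$$

**Auxiliary runs.** Fix a $d^{-10}$-net of pairs $(w,u)$ with $|w|\le d^2$ and $|u|=1$. For each pair, let $P$ project onto $\operatorname{span}(w,u)$, and put
$$\chi_j=\psi''(w^\top x_j)(u^\top x_j)^2,\qquad\hat y_j=v_*^\top P^\perp x_j+g_P(x_j)+\zeta_j.$$
For every $S$ with $|S^c|\le d/2$, the *plane run* is (2.1) started at $\hat W_0=W_0P^\perp$, with
$$\hat e=\Pi_S(\hat f(\hat W)-\hat y),\qquad\hat G=(\hat J(\hat W)^\top\hat e)P^\perp.$$
It satisfies $\hat W_kP=0$, so it depends on $X$ only through $XP^\perp$. It is therefore independent of $XP$.

Let $\bar e$ be $\hat e$ with entries clipped to $[-\Lambda^3A,\Lambda^3A]$. Let $\hat\Psi$ have rows $\psi'(z_j+\pi_j)$ for $j\in S$ and zero rows elsewhere. By Gaussian concentration and Bernstein's inequality, each of the following bounds fails with probability at most $\exp(-d\log^2d)$:
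$$\begin{gathered}|PX^\top\hat e|\lesssim|\hat e|,\qquad|\hat\Psi^\top\operatorname{diag}(\bar e)XP|\lesssim\sqrt{m/d}\,|\hat e|+\Lambda^3A\|\hat\Psi\|,\\ |\langle\bar e,\chi-\mathbb E\chi\rangle|\lesssim|\hat e|/\sqrt d+\Lambda^3A,\qquad\sum_j(g(x_j)-g_P(x_j))^2\lesssim\iota n+d.\end{gathered}\tag{3.3}$$
For the first three, condition on $W_0$ and $XP^\perp$. There are only $\exp(Cd\log d)$ choices of $(w,u)$, $S$ and $k\le T$. So (3.3) holds for all of them at once, and from now on we take $S=S(P)$.

The *$i$-th sample run* trains the true network from $W_0$ without sample $i$. It is independent of $x_i$. With probability at least $1-d^{-2}$, for all $i$ and $k\le T$,
$$|(\hat W_k-W_0)x_i|\lesssim\frac{|\hat W_k-W_0|}{\sqrt d},\qquad|f(\hat W_k,x_i)-\mathbb E_xf(\hat W_k,x)|\lesssim\frac{\|\hat W_k\|}{\sqrt d}.\tag{3.4}$$
For a sample run we set $P=0$, $S=[n]$ and $\hat e=\Pi(f(\hat W)-y)$. Thus $\hat e$ includes the deleted sample.

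The rest of the proof is deterministic on these events.

**Lemma 3.4.** *For every $k\le T$:*

1. *$\|W_k\|\le\Lambda A\sqrt d/2$, $|W_k-W_0|\le\Lambda A\sqrt n/2$ and $\max_j|(W_k-W_0)x_j|\le\tau\sqrt m/8$.*
2. *$|\hat W_k-W_k|$ is at most $\Lambda A\sqrt d/2$ for plane runs and at most $\Lambda^2A$ for sample runs.*
3. *$|\Delta_k|_\infty\le\Lambda^2A$ and $[\Delta_k]\le\theta\sqrt m$.*

*Proof.* Assume the claims at all times before $k$. At those times the true run and the sample runs are tame, and the plane runs lie in $\mathcal W$. We omit the time index when possible.

*Step 1: sizes of the errors.* We have $|\Delta_0|\lesssim A\sqrt n$ by Fact 2.1. The same bound holds for the initial error of a plane run, since $|W_0P|\lesssim A\sqrt d$ and $\|J(\cdot)\|\le C\sqrt\kappa$. Lemma 3.2(a) applies to both runs by Lemma 3.3(a, c). It gives
$$|W_{s+1}-W_s|\lesssim h\rho^sA\sqrt n,\qquad|W_k-W_0|\lesssim A\sqrt n,\qquad|\hat e_s|\lesssim A\sqrt n\tag{3.5}$$
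for $s<k$, where the last bound is for plane runs.

By Fact 2.1(2, 3), the empirical and population means of $f(W,\cdot)$ differ by $\lesssim\Lambda A$ on $\mathcal W$. With (3.4), the $i$-th sample run therefore satisfies
$$|\hat e_i|\lesssim\Lambda A\qquad\text{whenever }\hat W\in\mathcal W.\tag{3.6}$$

*Step 2: comparing errors.* Let $\delta=\hat W-W$. For a plane run, put $U=2a(Pv_*)^\top/\sqrt m$ and $\varphi=A\sqrt d$. Then $BU=Pv_*$ and $|U|\le2\sqrt d$. For a sample run, put $U=0$ and $\varphi=\Lambda A$. Lemma 3.3(b, c) and the last bound in (3.3) give
$$\hat e-\Pi_S\Delta=J(\delta+U)+u',\qquad|u'|\lesssim\theta|\delta|+\varphi.\tag{3.7}$$
Applying Lemma 3.3(b, d) to the right side yields
$$\hat e=\Pi_S\Delta+c+c^\circ,\qquad|c|_\infty\lesssim\Lambda A,\quad[c]\lesssim\Lambda\varepsilon\sqrt m,\quad|c^\circ|\lesssim|\delta|+\varphi.\tag{3.8}$$
These bounds use only claims 1 and 2. The first part of claim 3 then gives $|\Pi_S\Delta+c|_\infty\lesssim\Lambda^2A$. Hence, for plane runs,
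$$|\hat e-\bar e|\le|c^\circ|.\tag{3.9}$$

*Step 3: comparing gradients.* Write
$$\hat G-G=J(W)^\top(\hat e-\Pi_S\Delta)+(\hat J(\hat W)-J(W))^\top\hat e+\mathcal R.\tag{3.10}$$
We bring each term into the form required by Lemma 3.2(b).

**First term.** If $\kappa\ge\log^3d$, let $Q$ project onto the range of $\Pi_SX$. In this case the least singular value of $\Pi_SX$ is at least $\sqrt\kappa/4$, by Fact 2.1(1). Otherwise let $Q=0$. In both cases $\|(I-Q)J\|\lesssim1$. Put
$$E_s=(\Pi_SJ(W_s)-J)^\top Q,$$
so that $\|E_s\|\le\theta$. By (3.7), the first term of (3.10) equals $(J^\top+E_s)(J(\delta+U)+u')$, up to an error $\lesssim\theta(|\delta|+\varphi)$.

A unit vector in the range of $Q$ is $\Pi_SXv$ with $|v|\le Ch$. Split it by Lemma 3.3(d). Apply (2.2) and (3.5) to the first part, and Lemma 3.3(c) to the second. This gives
$$\|E_s-E_{s-1}\|\lesssim h\Big(\frac{\sqrt n}{d}\cdot\frac{hA\sqrt n}{\sqrt m}+\theta\Big)\lesssim h\theta.$$

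**Second term.** By (3.2), (3.8) and claim 3, the vector $\Pi_S\Delta+c$ has curvature $\lesssim\theta\sqrt m$ and entries $\lesssim\Lambda^2A$. Use (2.2), and correct the clipped rows by (2.3) and (3.1). Its contribution is
$$\lesssim\theta|\delta|+\Lambda^2A\,\frac{|\delta|}{\tau\sqrt m}\lesssim\theta|\delta|.$$
The vector $c^\circ$ contributes at most $2\theta|c^\circ|$, by Lemma 3.3(c).

**Remainder for a sample run.** Here
$$\mathcal R=-\frac n{n-1}\hat e_i\Big(\nabla_W f(\hat W,x_i)-\frac1n\sum_j\nabla_W f(\hat W,x_j)\Big),$$
so $|\mathcal R|\lesssim\varphi$ by (3.6).

**Remainder for a plane run.** Here
$$-\mathcal R=J(W)^\top(\Delta-\Pi_S\Delta)+\frac1{\sqrt m}\operatorname{diag}(a)\hat\Psi^\top\operatorname{diag}(\hat e)XP+B^\top PX^\top\hat e.$$

For the first piece, $|\Delta_{S^c}|\le\Lambda^2A|S^c|^{1/2}\lesssim\varphi$. On $S$, the vector $\Delta-\Pi_S\Delta$ is a constant of size at most $2\sqrt d\,|\Delta_{S^c}|/n$. Fact 2.1(3) and (2.3) give $|J(W)^\top\mathbf 1_S|\lesssim n/\sqrt d$. Using (2.3) on $S^c$, this piece is $\lesssim\varphi$.

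For the second piece, Lemma 3.3(b) and (3.1) give $\|\hat\Psi\|\lesssim\Lambda A\sqrt n/\tau$. Use (3.3) for $\bar e$. For $\hat e-\bar e$, use (3.9) and the bound $|Px_j|\le\Lambda^3/\sqrt d$ on $S$. The result is
$$\lesssim\frac{|\hat e|}{\sqrt d}+\frac{\Lambda^3\|\hat\Psi\|}{\sqrt{md}}\big(A\sqrt d+|c^\circ|\big)\lesssim A\sqrt\kappa+\Lambda^5\tau\varphi\lesssim\varphi.$$

The third piece is $B^\top v$ with $|v|\lesssim A\sqrt n=\sqrt\kappa\,\varphi$, by (3.3) and (3.5). If $\kappa<\log^3d$, it is $\lesssim\varphi$. Otherwise put $u''=\Pi_SX(X^\top\Pi_SX)^{-1}v$, so that $|u''|\lesssim\varphi$. By Lemma 3.3(b), $B^\top v$ equals $(J^\top+E_s)u''$ up to an error $\lesssim\varphi$.

Thus Lemma 3.2(b) applies to $\delta_s+U$. Since $|\delta_0|+|U|\lesssim\varphi$, we obtain
$$|\hat W_k-W_k|\lesssim\varphi.\tag{3.11}$$

*Step 4: closing the induction.* Claim 2 at time $k$ follows from (3.11).

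For each $u$ in the net, the corresponding plane run has $\hat W_ku=0$. Hence $|W_ku|\lesssim A\sqrt d$, and so $\|W_k\|\lesssim A\sqrt d$. The Frobenius bound is in (3.5). For the $i$-th sample run, (3.4) and (3.11) give
$$|(W_k-W_0)x_i|\lesssim\Lambda A\sqrt\kappa=\Lambda\varepsilon\sqrt m.$$
This proves claim 1. All runs now lie in $\mathcal W$ at time $k$, so (3.6), (3.8) and the bound on $|\hat e|$ in (3.5) hold at time $k$.

Each coordinate of $\Delta$ is $C$-Lipschitz in $W$. Hence (3.6) and (3.11) give $|\Delta_k|_\infty\lesssim\Lambda A$. So (3.9) also holds at time $k$.

Finally, fix $(w,u)$ in the net and use its plane run. Since $\hat e$ sums to zero,
$$\langle\Delta,\chi\rangle=\langle\Delta-\Pi_S\Delta-c,\chi\rangle-\langle c^\circ,\chi\rangle+\langle\bar e,\chi-\mathbb E\chi\rangle+\langle\hat e-\bar e,\chi-\mathbb E\chi\rangle.$$
The first term is bounded by (3.2) and (3.8), and the third by (3.3). On $S$ we have $|\chi_j|+|\mathbb E\chi_j|\le C\Lambda^6/d$, so the other two terms are $\lesssim|c^\circ|\Lambda^6\sqrt n/d$. In total,
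$$|\langle\Delta,\chi\rangle|\lesssim\Lambda^7A\sqrt\kappa=\Lambda^7\varepsilon\sqrt m.$$
Because $\psi'''$ is bounded, this extends from the net to all $(w,u)$. Hence $[\Delta_k]\le\theta\sqrt m$. ∎

We can now finish the proof of Theorem 1. As long as the iterates are tame, Lemma 3.3(c) with $P=0$ lets us apply Lemma 3.2(a). The iterates are tame up to time $T$, with a factor 2 to spare. If they are tame at all times before some $k>T$, then
$$|W_k-W_T|\le C\rho^T|\Delta_0|\le d^{-10},$$
so $W_k$ is tame too. Thus $|\Delta_k|\le2\rho^k|\Delta_0|$ for all $k$, which implies the stated bound. The events used fail with total probability less than $1/d$. ∎

## 4 Notable Extensions

The proof also identifies the function that momentum learns. By Lemma 3.2(a), $W_k$ converges to some $W_\infty$. Let $f_{\rm net}$ be $f(W_\infty,\cdot)$ plus its fitted intercept. Let
$$f_{\rm lin}(x)=f(W_0,x)+\langle\nabla_Wf(W_0,x),V\rangle+b$$
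be the interpolant of the data with least $|V|$.

**Corollary 4.1.** *On the event used in the proof of Theorem 1,*
$$\big(\mathbb E_x(f_{\rm net}(x)-f_{\rm lin}(x))^2\big)^{1/2}\lesssim A\theta.$$
*If $m\le d$ and $\iota=O(d/n)$, the right side is $O((n/md)^{1/6})$.*

*Proof.* Put $J=\Pi J(W_0)$, $D=W_\infty-W_0$ and $\delta=D-V$. We have $|D|\lesssim A\sqrt n$, and Lemma 3.3(c) gives $|J\delta|\le\theta|D|$.

Summing (2.1) gives $D=-\frac{h^2}{1-\beta}\sum_sG_s$. The component of $G_s$ in $\ker J$ has norm at most $\theta|\Delta_s|$, and $V\perp\ker J$. Hence $|\delta|\lesssim\theta A\sqrt n$. It follows that $|B\delta|\lesssim\theta A\sqrt d$. This is immediate if $\kappa<\log^3d$. Otherwise, use Lemma 3.3(b) and the least singular value of $\Pi X$.

Up to an additive constant, $f_{\rm net}-f_{\rm lin}=x^\top B\delta+r_1(x)+r_2(x)$, where
$$r_1=\frac1{\sqrt m}\langle a\circ\psi'(W_0x),\delta x\rangle,\qquad r_2=F(W_\infty x)-F(W_0x)-\nabla F(W_0x)^\top Dx.$$
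The Poincaré inequality $\operatorname{Var}r\le\mathbb E|\nabla r|^2/d$ first gives $\|\mathbb E\,\psi'(W_0x)\psi'(W_0x)^\top\|\le CA^2$, and then $\operatorname{Var}r_1\le CA^2|\delta|^2/(md)$. Since $|\nabla r_2|\le C\Lambda A\sqrt{d/m}\,|Dx|$, it also gives $\operatorname{Var}r_2\lesssim\Lambda^2A^2\varepsilon^2$. So the variance of $f_{\rm net}-f_{\rm lin}$ is $\lesssim A^2\theta^2$.

Its empirical mean is zero, because both functions interpolate. Apply Fact 2.1(3) to $x^\top B\delta+r_1$. Apply (A.2) below, with $c=\mathbf 1/\sqrt n$, to $r_2$ along the segment from $W_0$ to $W_\infty$. The population mean is then $\lesssim(|\delta|+\Lambda\varepsilon|D|)/\sqrt n\lesssim A\theta$. ∎

## 5 Discussion

In this model, the convex picture of momentum proposed in [3] remains valid within logarithmic factors of the smallest width at which interpolation is possible. No rescaling or symmetrization of the initialization is needed.

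The theorem does not cover ReLU itself. Inequality (2.2) needs a bounded second derivative, and changes of activation pattern would separate the auxiliary runs from the true one. We also rely on Gaussian inputs, a single trained layer and an exactly fitted intercept, and we have not optimized the power of the logarithm.

We do not know whether the term $\iota(n/d)^2$ in the width is needed for acceleration. Heuristically, below that width a target concentrated on one direction makes the weights grow in that direction, so a proof would have to follow genuine feature learning.

## Appendix A. Proof of Lemma 3.3

Suprema over a bounded number of vectors in $\mathbb R^d$ are handled by $d^{-10}$-nets, of size $\exp(Cd\log d)$. The discretization errors are negligible because $|x_j|\le2$ and the derivatives of $\psi$ are bounded. None of the random events below depends on $P$.

### A.1 Least singular value

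We adapt the Hermite and matrix Chernoff argument of [7]. Let $\Pi_a=I-aa^\top/m$ and $g_r=X^\top(c\circ\psi'(Xw_r))$, where $w_r$ is row $r$ of $W_0$. With $\bar g$ the mean of the $g_r$,
$$|\Pi_aJ(W_0)^\top c|^2=\frac1m\sum_r|g_r-\bar g|^2\ge\frac1{2m}\sum_{r\le m/2}|g_{2r}-g_{2r-1}|^2.$$
Given $X$, the last summands are i.i.d. positive semidefinite quadratic forms in $c$, of norm at most $C\kappa$. Since $\psi'$ is odd, their mean has matrix
$$\big(2\,x_i^\top x_j\,\mathbb E\,\psi'(w^\top x_i)\psi'(w^\top x_j)\big)_{ij}.$$

The Hermite expansion of this matrix is a sum of positive semidefinite terms. The function $\psi'$ is bounded and nonconstant, so it has a nonzero Hermite coefficient of some fixed degree at least 4. With probability $1-o(d^{-2})$, we have $|x_i|=1+o(1)$ and $|x_i^\top x_j|\lesssim d^{-1/2}$ for $i\ne j$. The term of that degree then has diagonal bounded below by a constant, and off-diagonal row sums $\lesssim nd^{-5/2}=o(1)$. So the mean is at least a constant multiple of the identity.

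The matrix Chernoff bound [17] concerns a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$. If its mean is at least $\mu I$, the sum is at least $\mu I/2$ with probability at least $1-ne^{-\mu/(8b)}$. Since $m/\kappa\ge\log^2d$, we get $|\Pi_aJ(W_0)^\top c|\ge2s_0|c|$ for all $c$, with a constant $s_0>0$.

If $c$ is supported on $S(P)$, then
$$|\Pi_a(J(W_0)^\top c)P|\le\|\psi'(XW_0^\top)\|\,\Lambda^3|c|/\sqrt{md}\lesssim\Lambda^3\varepsilon|c|.$$
Subtracting proves (a).

### A.2 Change of the Jacobian

Condition on $W_0$. Let $(W^\circ,R)$ be either $(W_0,\Lambda A\sqrt n)$ or $(0,2\sqrt{md})$. In both cases $R\ge\Lambda A\sqrt n$. Let $W$ range over the matrices with $\|W\|\le\Lambda A\sqrt d$ and $|W-W^\circ|\le R$. Put
$$D_W(x)=\psi'(Wx)-\psi'(W^\circ x),$$
and let $D_W$ be the matrix with rows $D_W(x_j)$. We first show that
$$\sup_W\|D_W\|\lesssim R.\tag{A.1}$$

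Fix a unit vector $c$. Coordinate $r$ of $D_W^\top c$ has absolute value at most
$$|w_r-w_r^\circ|\sup_{|w|\le d^2}\Big|\sum_jc_j\psi''(w^\top x_j)x_j\Big|.$$
The summands are odd in $x_j$ and sub-Gaussian with constant $C|c_j|/\sqrt d$. So the supremum is $\lesssim1$ with probability at least $0.9$. Hence $\sup_W|D_W^\top c|$ has median $\lesssim R$. It is a $C\Lambda A$-Lipschitz function of the standard Gaussian matrix $\sqrt dX$. Gaussian concentration and a $1/2$-net of vectors $c$, of size $5^n$, prove (A.1).

Next, let $d\le k\le n$, and let $c$ have at most $k$ nonzero entries, each of size at most $k^{-1/2}$. We show that, simultaneously for all such $k$ and $c$,
$$Z_c:=\sup_W\Big|\sum_jc_j\big(D_W(x_j)x_j^\top-\mathbb E\,D_W(x)x^\top\big)\Big|\lesssim R/\sqrt d.\tag{A.2}$$

Fix $c$. Bernstein's inequality gives, with probability at least $0.9$,
$$\sup_{|w|\le d^2}\Big\|\sum_jc_j\big(\psi''(w^\top x_j)x_jx_j^\top-\mathbb E\,\psi''(w^\top x)xx^\top\big)\Big\|\lesssim\frac{|c|}{\sqrt d}+|c|_\infty\le\frac2{\sqrt d}.$$
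Integrating row by row gives $Z_c\lesssim R/\sqrt d$ on this event.

Let $\mathcal G$ be the set of matrices $X$ that satisfy (A.1) and $\|X\|\le C\sqrt\kappa$. For $X,X'\in\mathcal G$, write
$$D_W^\top\operatorname{diag}(c)X-D_W'^\top\operatorname{diag}(c)X'=(D_W-D_W')^\top\operatorname{diag}(c)X+D_W'^\top\operatorname{diag}(c)(X-X').$$
Its norm is
$$\lesssim k^{-1/2}\big(\Lambda A\sqrt d\sqrt\kappa+R\big)|X-X'|\lesssim k^{-1/2}R\,|X-X'|.$$
Extend $Z_c$ from $\mathcal G$ to all matrices with the same Lipschitz constant. The extension has median $\lesssim R/\sqrt d$. By Gaussian concentration, it is $\lesssim R/\sqrt d$ outside an event of probability $\exp(-k\log^2d)$. A union bound over supports and a fine net of values, of total size $\exp(Ck\log d)$, proves (A.2).

Now take any $c$ with $|c|\le1$ and $|\mathbf 1^\top c|\le2\sqrt d$. Sort its entries by size. Treat the largest $d$ entries by (2.3), and the subsequent blocks of sizes $d,2d,4d,\dots$ by (A.2). The entries of these blocks sum to at most $3\sqrt d$ in absolute value, and $|\mathbb E\,D_W(x)x^\top|\le CR/d$. Therefore
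$$|(J(W)-J(W^\circ))^\top c|\lesssim\frac R{\sqrt{md}}+\max_{j\in\operatorname{supp}c}\frac{|D_W(x_j)|}{\sqrt m}.\tag{A.3}$$

With $W^\circ=0$ and $W=W_0$, this is the first claim of (b). The second claim follows from (A.1) with $W^\circ=W_0$, together with Fact 2.1(2).

For (c), test against a unit vector $c\in\operatorname{range}\Pi_S$. By (3.1), at most $2d$ rows are clipped at $W$ or $W'$. The map $\nabla F$ is $(C/\sqrt m)$-Lipschitz. So on these rows, $\nabla F(z_j+\pi_j)$ is within $C\tau$ of $\nabla F(W_0x_j)$. Likewise, $\hat f_j(W)-\nabla F(W_0x_j)^\top Wx_j$ is a $C\tau$-Lipschitz function of $Wx_j$. By (2.3), these rows contribute $\lesssim\tau$ to both relative errors.

The other rows stay unclipped along the segment from $W$ to $W'$, so they satisfy $|D(x_j)|\le C\tau\sqrt m$ there. Their entries of $c$ sum to at most $\sqrt{2d}$ in absolute value. By (A.3) with $W^\circ=W_0$, they contribute $\lesssim\Lambda\varepsilon+\tau$. The total is at most $\theta$, which proves (c).

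### A.3 Curvature of linear functions

For a unit vector $v$, let $\tilde c_j$ be $v^\top x_j$ clipped at $\pm\log d/\sqrt d$. By Fact 2.1(1), fewer than $d$ entries are clipped, and so $|Xv-\tilde c|\lesssim1$.

Both $\tilde c_j$ and $\tilde c_j\psi''(w^\top x_j)(u^\top x_j)^2$ are odd in $x_j$. The first is $\lesssim d^{-1/2}$ in absolute value, and the second has sub-exponential norm $\lesssim d^{-3/2}$. Bernstein's inequality and a net of triples $(v,w,u)$ give
$$|\mathbf 1^\top\tilde c|\lesssim\sqrt n,\qquad[\tilde c]\lesssim d^{-3/2}(\sqrt{nd}+d)\lesssim\sqrt n/d.$$
Set $c=\Pi_S\tilde c$ and $c^\circ=\Pi_S(Xv-\tilde c)$. Then (3.2) gives $[c]\lesssim\sqrt n/d$, and the other two bounds of (d) are immediate. ∎
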